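\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\title{A Short Convergence Proof for Quantized Model-Parallel ADMM on Graph-Augmented MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pdADMM-G algorithm of Wang et al.\ and its quantized version, pdADMM-G-Q, train all layers of a graph-augmented multi-layer perceptron in parallel. Their main guarantee is that, for a large enough penalty, every limit point is a (quantized) stationary point, with a best-iterate rate of $o(1/k)$. The existing proof rests on eight lemmas, the longest of which bounds a subgradient of the augmented Lagrangian block by block. We give a proof that consists of one lemma and one passage to the limit. The lemma shows that the dual update returns at most a fixed fraction of the decrease achieved by the primal updates. Stationarity then follows from the inequalities that define the updates. The argument treats both algorithms together, never differentiates an activation function, and admits smaller penalties. It uses coercivity only to ensure that a limit point exists. Three examples clarify the hypotheses and the quantized conclusion of the original statement.
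\end{abstract}

\section{Introduction}
A Graph-Augmented Multi-Layer Perceptron (GA-MLP) propagates node features over a graph in advance and passes the result to an ordinary feed-forward network. Wang et al.\ \cite{source} train such a network by keeping two copies of each hidden representation and enforcing their equality with the Alternating Direction Method of Multipliers (ADMM). In the resulting algorithm, pdADMM-G, the layers are updated simultaneously. The variant pdADMM-G-Q rounds one copy to a finite grid in order to save communication.

The main theorem of \cite{source} concerns penalties that satisfy
\begin{equation}
\rho>\max\bigl(4\nu S^2,(\sqrt{17}+1)\nu/2\bigr),\label{eq:old}
\end{equation}
where $\nu$ weights the layer equations and $S$ is a Lipschitz constant of the activations. For a coercive objective and any initialization, the iterates have a limit point, and every limit point is stationary \cite[Theorem 2]{source}. A quantized counterpart and an $o(1/k)$ rate accompany this result \cite[Theorems 3 and 4]{source}.

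The largest part of the proof bounds a subgradient at each iterate by the length of the last step. This takes nine cases, uniform bounds on the iterates, and a calculus for subgradients of the activations. We show that the theorem needs none of this. Our contributions are the following.
\begin{itemize}
\item We obtain both the decrease and the lower bound of the augmented Lagrangian in one lemma, by completing a square and applying the Cauchy--Schwarz inequality once. Condition \eqref{eq:old} is relaxed as a result: for ReLU, $\rho>2.57\nu$ suffices in place of $\rho>4\nu$.
\item We remove the subgradient estimate. One limit argument proves stationarity for both algorithms, in the stronger sense of regular subgradients. It also shows that the quantized variables are eventually constant.
\item We make the scope of the theorem precise. The objective of \cite{source} is never coercive, so we prove stationarity and the rate without coercivity. We state a bound on the step parameters that the original proof uses tacitly, and we identify the gradient that belongs in the quantized conclusion.
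\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:algorithm} recalls the algorithms. The results are stated in Section~\ref{sec:convergence}, their hypotheses are examined in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proof, which invokes no result from the cited papers.

\section{Related Work}\label{sec:related}
\textbf{ADMM for Deep Learning.} Taylor et al.\ \cite{taylor} used ADMM to split network training into layerwise subproblems. Convergence analyses were given for dlADMM \cite{dladmm} and, with smooth activations and weight decay, by Zeng et al.\ \cite{zeng}. Layer parallelism was introduced in pdADMM \cite{pdadmm}. The only proofs of the present theorem that we know are the one in \cite{source} and its unquantized precursor in \cite{pdadmm}. Both follow the scheme of sufficient decrease, boundedness and a subgradient bound, as in Wang, Yin and Zeng \cite{wyz}. A subgradient bound is central to proofs that a whole sequence converges \cite{abs}, but the theorem concerns limit points only.

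\textbf{Nonconvex ADMM.} Our tools have clear precedents. Hong, Luo and Razaviyayn \cite{hong} identify the multiplier with the gradient of the last block, bound the augmented Lagrangian below by the objective at a feasible point, and take limits in the optimality conditions; see also Li and Pong \cite{lipong}. The multiplier identity \eqref{eq:dual} and its Lipschitz consequence appear in \cite{source}, and we rederive them. Identity \eqref{eq:square} is an exact quadratic counterpart of the sandwich inequality of Themelis and Patrinos \cite{tp}. Taking limits in surrogate inequalities is the method of Razaviyayn, Hong and Luo \cite{bsum}, and the passage from summability to $o(1/k)$ is standard \cite{deng}.

These general results do not directly cover pdADMM-G, whose last block $q$ occurs in a term $\|q-f(z)\|^2$ with nonsmooth $f$. The closest framework, due to Hien, Phan and Gillis \cite{hien}, requires the last block to enter through a separate smooth function. It also assumes that the subdifferential is the product of the partial ones. The recent analysis of Lin et al.\ \cite{lin} allows a nonsmooth last block, but its two blocks are separate in the objective.

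\textbf{ADMM with Quantization.} Huang et al.\ \cite{huang} introduced the notion of quantized stationarity used below. They proved it for the limit points of two-block ADMM applied to a smooth function on a finite set.

\section{The pdADMM-G Algorithm}\label{sec:algorithm}
This section restates the problem and the algorithms of \cite{source} with the layers stacked. Table~\ref{tab:notation} collects the notation.

\subsection{Problem Formulation}
\begin{table}
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol&Meaning\\\hline
$W,b,z$&$(W_l)$, $(b_l)$, $(z_l)$ for $1\le l\le L$\\
$p$&Layer inputs $(p_2,\dots,p_L)$\\
$q,u$&Layer outputs $(q_l)$ and multipliers $(u_l)$ for $l<L$\\
$f(z)$&$(f_1(z_1),\dots,f_{L-1}(z_{L-1}))$\\
$w$&All variables $(p,W,b,z,q,u)$\\
$\dd x^k$&The increment $x^{k+1}-x^k$ of a variable $x$\\\hline
\end{tabular}
\end{table}
The network has $L\ge2$ layers and the graph has $N$ nodes. The graph enters only through the fixed feature matrix $p_1=X\in\mathbb R^{n_0\times N}$. The weights are $W_l\in\mathbb R^{n_l\times n_{l-1}}$, and $b_l,z_l,q_l,u_l,p_{l+1}$ are $n_l\times N$ matrices. All norms and inner products are Frobenius.

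We allow two conventions for the intercepts. A \emph{shared} intercept $b_l$ lies in the subspace of matrices with equal columns, as in the model of \cite{source}; minimization and gradients in $b_l$ are then taken within that subspace. An \emph{unrestricted} intercept is any matrix, as in the gradient formulas of \cite[Appendix]{source}.

Given a risk $R$, activations $f_l$ and a weight $\nu>0$, put
\begin{align*}
h(p,W,b,z)&=\frac\nu2\sum\nolimits_{l=1}^L\|z_l-W_lp_l-b_l\|^2,\\
F(p,W,b,z,q)&=R(z_L)+h(p,W,b,z)+\frac\nu2\|q-f(z)\|^2.
\end{align*}
\begin{problem}\label{prob}
Minimize $F$ subject to $p=q$ and $p\in P$, where $P=P_2\times\dots\times P_L$.
\end{problem}
For pdADMM-G, each $P_l$ is the whole space. We write
\[
G(p,W,b,z)=F(p,W,b,z,p)
\]
for the objective with the constraint $p=q$ substituted.

\subsection{The Updates}
The augmented Lagrangian is
\[
L_\rho(w)=F(p,W,b,z,q)+\langle u,p-q\rangle+\frac\rho2\|p-q\|^2,\quad\rho>0.
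\]
Let $x$ be one of the blocks $p_l$ or $W_l$, with current value $\bar x$ and current partial gradient $g=\nabla_xL_\rho$. A \emph{linearized step} with parameter $t>0$ replaces $\bar x$ by a minimizer $x^+$ of
\[
m(x)=\langle g,x-\bar x\rangle+\frac t2\|x-\bar x\|^2.
\]
As in \cite{source}, $t$ must pass an acceptance test: the new value of $L_\rho$ minus the old one is at most $m(x^+)$.

Algorithm~\ref{alg} lists the updates that are specified and analyzed in \cite[Appendix]{source}. Each line uses the latest values of the other variables. Within a line the problem separates over the layers, so their contributions to the change of $L_\rho$ add up.

\begin{algorithm}
\caption{One Iteration, from $w^k$ to $w^{k+1}$}\label{alg}
\begin{algorithmic}[1]
\STATE $p_l^{k+1}\leftarrow$ linearized step over $P_l$ with parameter $\tau_l^{k+1}$, for $2\le l\le L$.
\STATE $W_l^{k+1}\leftarrow$ linearized step with parameter $\theta_l^{k+1}$, for $1\le l\le L$.
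\STATE $b^{k+1}\leftarrow\arg\min_bL_\rho$.
\STATE $z^{k+1}\leftarrow$ a minimizer of $L_\rho+\frac\nu2\sum_{l<L}\|z_l-z_l^k\|^2$ over $z$.
\STATE $q^{k+1}\leftarrow\arg\min_qL_\rho$.
\STATE $u^{k+1}\leftarrow u^k+\rho(p^{k+1}-q^{k+1})$.
\end{algorithmic}
\end{algorithm}

\subsection{Quantization Extension (pdADMM-G-Q)}
Fix a nonempty finite set $\Delta\subset\mathbb R$. The pdADMM-G-Q algorithm is Algorithm~\ref{alg} with $P_l$ equal to the set of matrices with entries in $\Delta$. For either algorithm, let $\beta_\rho(w)=L_\rho(w)$ if $p\in P$, and $\beta_\rho(w)=+\infty$ otherwise. Thus $\beta_\rho=L_\rho$ for pdADMM-G.

\section{Convergence Analysis}\label{sec:convergence}
We give the definitions and assumptions first and then the results. Each result is followed by its idea, and is proved in full in the Appendix.

\begin{definition}[Coercivity]
Problem~\ref{prob} is coercive if $G\to\infty$ as $\|(p,W,b,z)\|\to\infty$ with $p\in P$.
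\end{definition}

\begin{definition}[Stationary Point]\label{def:stat}
A point $w^*$ is stationary if $\beta_\rho(w^*)$ is finite and
\[
\beta_\rho(w)\ge\beta_\rho(w^*)-o(\|w-w^*\|)\quad\text{as }w\to w^*.
\]
\end{definition}
This says that $0$ is a regular subgradient \cite[Definition 8.3]{rw}. It implies the condition $0\in\partial\beta_\rho(w^*)$ of \cite{source}, where $\partial$ denotes the general subdifferential. Varying one block at a time gives the corresponding condition for each block.

\begin{definition}[Quantized Stationary Point \cite{huang}]
At a given point, the block $p_l$ is $\tau$-stationary for a function $\Phi$ if
\[
p_l\in\arg\min\nolimits_{\delta\in P_l}\|\delta-(p_l-\nabla_{p_l}\Phi/\tau)\|.
\]
It is quantized stationary if this holds for some $\tau>0$.
\end{definition}

\begin{assumption}\label{ass:main}
Each $f_l$ is $S$-Lipschitz. The risk $R$ is proper, convex and lower semicontinuous, and $G$ is bounded below for $p\in P$. The penalty satisfies
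\[
\kappa:=\frac{2\nu S^2}{\rho}+\frac{2\nu^2}{\rho(\rho+\nu)}<1.
\]
\end{assumption}
The hypotheses of \cite{source} imply Assumption~\ref{ass:main}. Indeed, a proper, lower semicontinuous, coercive function is bounded below, and \eqref{eq:old} gives $\kappa<\frac12+\frac13$. For $S=1$, the condition $\kappa<1$ reads $\rho>(\sqrt{17}+1)\nu/2$. In all cases it forces $\rho>\nu$, since otherwise the second term of $\kappa$ is at least $1$.

\begin{assumption}\label{ass:step}
The parameters $\tau_l^{k+1}$ and $\theta_l^{k+1}$ are bounded on every set of indices $k$ on which $(p^{k+1},W^k)$ is bounded.
\end{assumption}
The proof in \cite{source} needs bounded parameters too, because the constant in its Lemma 3 contains them. The acceptance tests hold once $\tau_l^{k+1}\ge\rho+\nu\|W_l^k\|^2$ and $\theta_l^{k+1}\ge\nu\|p_l^{k+1}\|^2$, as these numbers bound the curvature of $L_\rho$ in the two blocks. Hence geometric backtracking from a fixed value always satisfies Assumption~\ref{ass:step}. Section~\ref{sec:steps} shows that the assumption cannot be dropped.

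From now on $w^0$ is arbitrary, and the results apply to both algorithms. We measure the progress of an iteration by
\begin{align*}
E_k={}&T_k+\sum\nolimits_{l=1}^L\frac{\theta_l^{k+1}}2\|\dd W_l^k\|^2+\frac\nu2\|\dd b^k\|^2\\
&+\frac\nu2\|\dd z^k\|^2+\frac{\rho+\nu}2\|\dd q^k\|^2,
\end{align*}
where $T_k=\sum_{l=2}^L(\tau_l^{k+1}/2)\|\dd p_l^k\|^2$ for pdADMM-G and $T_k=0$ for pdADMM-G-Q.

\begin{lemma}[Lower Bound and Decrease]\label{lem}
Under Assumption~\ref{ass:main}, for every $k\ge1$,
\begin{gather}
u^k=\nu(q^k-f(z^k)),\label{eq:dual}\\
L_\rho(w^k)=G(p^k,W^k,b^k,z^k)+\frac{\rho-\nu}2\|p^k-q^k\|^2,\label{eq:square}\\
\rho\|p^{k+1}-q^{k+1}\|^2\le\kappa E_k,\label{eq:return}\\
L_\rho(w^k)-L_\rho(w^{k+1})\ge(1-\kappa)E_k.\label{eq:decrease}
\end{gather}
\end{lemma}
\noindent\emph{Idea.} The primal updates lower $L_\rho$ by at least $E_k$, and the dual update raises it by the left side of \eqref{eq:return}.

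\smallskip
Summing \eqref{eq:decrease} gives the first theorem.

\begin{theorem}[Convergent Objective]\label{thm:objective}
Under Assumption~\ref{ass:main}, $L_\rho(w^k)$ converges and $\sum_kE_k<\infty$. The residual $p^k-q^k$ and the increments of $p,b,z,q,u$ tend to zero. So do the increments of $W$, if the $\theta_l^k$ are bounded away from zero. If Problem~\ref{prob} is coercive, then $(w^k)$ is bounded and has a limit point.
\end{theorem}
\noindent\emph{Idea.} By \eqref{eq:square}, the decreasing sequence $L_\rho(w^k)$ dominates the values of $G$.

\smallskip
The next result, together with the last sentence of Theorem~\ref{thm:objective}, gives Theorems 2 and 3 of \cite{source}.

\begin{theorem}[Convergence of Both Algorithms]\label{thm:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:step}, every limit point $w^*$ of $(w^k)$ is stationary. In particular, $0\in\partial\beta_\rho(w^*)$, and at $w^*$
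\[
p^*=q^*,\quad\nabla_{(W,b,q)}\beta_\rho=0,\quad0\in\partial_z\beta_\rho.
\]
(1) For pdADMM-G, also $\nabla_pL_\rho(w^*)=0$.\\
(2) For pdADMM-G-Q, $p^k=p^*$ for all large $k$. For each $l\ge2$ there is a limit point $\tau_l^*$ of $(\tau_l^k)$ such that $p_l^*$ is $\tau$-stationary for $G$ for every positive $\tau\ge\tau_l^*$. With unrestricted intercepts, the same holds for $F$.
\end{theorem}
\noindent\emph{Idea.} Take limits in the updates of $b$ and $z$ just before $w^k$, and in those of $p$ and $W$ just after it. All four take $W^k$ as input, and their other inputs converge by Theorem~\ref{thm:objective}.

\smallskip
The quantized condition is printed in \cite{source} with $\nabla_{p_l}F$. For shared intercepts this gradient must be taken after substituting $q=p$, that is, as $\nabla_{p_l}G$; see Section~\ref{sec:gradient}. The distinction matters only when $\tau$ is prescribed, since on a finite grid every point is $\tau$-stationary for all large $\tau$.

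\begin{theorem}[Convergence Rate]\label{thm:rate}
Under Assumption~\ref{ass:main}, $\min_{1\le i\le k}E_i=o(1/k)$.
\end{theorem}
\noindent\emph{Idea.} The minimum is at most the average over $k/2<i\le k$.

\smallskip
Theorem 4 of \cite{source} follows. Its quantities $c_k$ and $d_k$ are minima over $0\le i\le k$ of the same sums $E_i$, with smaller positive coefficients on the increments of $q$ and of $z_1,\dots,z_{L-1}$.

\section{Examples}\label{sec:examples}
The following examples explain the form of our statements. They play no part in the proofs.

\subsection{Coercivity}
Take a feasible point with finite objective at which all entries of $p_2=q_1$ are equal. For any $A\ne0$, the matrix $Ap_2$ has equal columns. Replacing $(W_2,b_2)$ by $(W_2+tA,b_2-tAp_2)$ leaves $F$ unchanged for every $t$. Thus Problem~\ref{prob} is never coercive, and the statements in \cite{source}, read literally, hold vacuously. We make no use of this fact. Our stationarity and rate results apply, for instance, to ReLU networks with the cross-entropy risk. Without coercivity we do not claim that a limit point exists.

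Coercivity can be restored by weight decay. Suppose that $R$ is bounded below, and add $\frac\lambda2(\|W\|^2+\|b\|^2)$ to $h$, with $\lambda>0$. An upper bound on $G$ then bounds $W$, $b$ and all layer residuals, and hence $z_1,p_2,z_2,\dots,z_L$ in turn. Apart from the last sentence of Theorem~\ref{thm:main}, our proofs use only that $h$ is a polynomial, separates over the layers, and is $\nu$-strongly convex in $b$ and in $z_L$. They therefore apply unchanged, and stationary limit points exist from every initialization.

\subsection{Step Parameters}\label{sec:steps}
Let $L=2$, $N=1$ and $X=0$, with all widths equal to $1$. Use the ReLU activation, $\nu=1$, $\rho=5$ and $R(z_2)=z_2^2/2$. Start from $W=b=z=0$ and $p=q=u=-1$. As long as $q^k<0$, the variables $W,b,z$ stay at zero, $u^k=q^k$, and $q^{k+1}=(5p^{k+1}+q^k)/6$.

Choose $\tau_2^{k+1}\ge5$ so large that $|\dd p^k|\le2^{-k-2}$. Every step is accepted, and $p^k$ and $q^k$ remain in $[-\frac32,-\frac12]$ and converge to a common limit $p^*$. However, $\nabla_pL_\rho(w^*)=u^*=p^*\ne0$. The same run occurs with weight decay, so Assumption~\ref{ass:step} cannot be dropped even for a coercive objective.

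\subsection{The Gradient in the Quantized Condition}\label{sec:gradient}
Keep the same network, $\nu$ and $\rho$, but take $N=2$ and shared intercepts. Let $\Delta=\{-2,-1\}$, $\tau_2^k=5$ and $R(z_2)=\frac12\|z_2-(6,-6)\|^2$. Every line of Algorithm~\ref{alg} fixes the point
\begin{gather*}
W_1=0,\quad b_1=z_1=(0,0),\quad p=q=u=(-1,-1),\\
W_2=1,\quad b_2=(1,1),\quad z_2=(3,-3).
\end{gather*}
Here $\nabla_pG=(-4,2)$, and $p-\nabla_pG/5=(-0.2,-1.4)$ rounds to $p$. The partial gradient with $q$ held fixed is $\nabla_pF=(-3,3)$, and $p-\nabla_pF/5=(-0.4,-1.6)$ rounds to $(-1,-2)$. So $p$ is $5$-stationary for $G$ but not for $F$.

\section{Conclusion}\label{sec:conclusion}
The convergence guarantees of pdADMM-G and pdADMM-G-Q follow from one comparison: the dual update returns at most a fraction $\kappa<1$ of the primal decrease. Summation gives the $o(1/k)$ rate, and continuity gives stationarity. Neither step needs a subgradient estimate, a derivative of an activation, or a bound on the whole sequence of iterates.

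\onecolumn
\appendix[Convergence Proofs]
Line numbers refer to Algorithm~\ref{alg}. For $k\ge1$, Lines 1 and 4 ensure that $p^k\in P$ and that $L_\rho(w^k)$ is finite.

\subsection{Proof of Lemma~\ref{lem}}
\begin{proof}
The optimality condition of Line 5 is $\nu(q^k-f(z^k))=u^{k-1}+\rho(p^k-q^k)$, and the right side is $u^k$ by Line 6. This is \eqref{eq:dual}. It gives
\[
\frac\nu2\|p^k-f(z^k)\|^2=\frac\nu2\|q^k-f(z^k)\|^2+\langle u^k,p^k-q^k\rangle+\frac\nu2\|p^k-q^k\|^2,
\]
which is \eqref{eq:square}. By Line 6, \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\[
\rho\|p^{k+1}-q^{k+1}\|^2=\frac{\|\dd u^k\|^2}\rho
\le\frac{\nu^2}\rho\bigl(S\|\dd z^k\|+\|\dd q^k\|\bigr)^2
\le\frac{\nu^2}\rho\Bigl(\frac{2S^2}\nu+\frac2{\rho+\nu}\Bigr)\Bigl(\frac\nu2\|\dd z^k\|^2+\frac{\rho+\nu}2\|\dd q^k\|^2\Bigr).
\]
The right side is at most $\kappa E_k$, which proves \eqref{eq:return}.

Moving from $\bar x$ to the minimizer $x^+$ of a $\mu$-strongly convex function lowers that function by at least $\frac\mu2\|x^+-\bar x\|^2$. Apply this to $L_\rho$ as a function of $b$, of $z_L$ and of $q$, with $\mu=\nu$, $\nu$ and $\rho+\nu$. Apply it also to the models $m$ for $W_l$ and for unquantized $p_l$. Since $m(\bar x)=0$, the acceptance test transfers the decrease of $m$ to $L_\rho$. In the two remaining cases, compare the minimizer with the old point: a quantized step has $m(p_l^{k+1})\le m(p_l^k)=0$, and the update of $z_l$ for $l<L$ lowers $L_\rho$ by at least its proximal term $\frac\nu2\|\dd z_l^k\|^2$. Thus Lines 1--5 lower $L_\rho$ by at least $E_k$. Line 6 raises it by exactly $\rho\|p^{k+1}-q^{k+1}\|^2$, so \eqref{eq:return} gives \eqref{eq:decrease}.
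\end{proof}

\subsection{Proof of Theorem~\ref{thm:objective}}
\begin{proof}
Since $\rho>\nu$, Lemma~\ref{lem} shows that $L_\rho(w^k)$ is nonincreasing for $k\ge1$ and that
\[
-\infty<\inf\nolimits_{p\in P,\,W,b,z}G\le G(p^k,W^k,b^k,z^k)\le L_\rho(w^k)\le L_\rho(w^1).
\]
Hence $L_\rho(w^k)$ converges, and $\sum_kE_k<\infty$ by \eqref{eq:decrease}. The claims on $\dd W^k$, $\dd b^k$, $\dd z^k$ and $\dd q^k$ follow from $E_k\to0$. By \eqref{eq:return}, $p^k-q^k\to0$, so $\dd u^k\to0$ and $\dd p^k\to0$ as well. Under coercivity, the display bounds $(p^k,W^k,b^k,z^k)$. Then $q^k$ is bounded because $p^k-q^k\to0$, and $u^k$ is bounded by \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $w^k\to w^*$ along a subsequence, and take all limits along it. By Theorem~\ref{thm:objective}, $p^*=q^*\in P$ and $(p^{k+1},z^{k-1},q^{k-1})\to(p^*,z^*,q^*)$. By Assumption~\ref{ass:step}, the $\theta_l^{k+1}$ are bounded on the subsequence, and after thinning it we have $\tau_l^{k+1}\to\tau_l^*\in[0,\infty)$. Write $v=(p,W,b,q,u)$ for the variables other than $z$. The function $L_\rho$ is $R(z_L)$ plus a polynomial in $(v,z,f(z))$, so $\nabla_vL_\rho$ is continuous in $w$.

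\emph{The blocks $u,q,b,W$.} At $w^*$ we have $\nabla_uL_\rho=p^*-q^*=0$, and $\nabla_qL_\rho=\nu(q^*-f(z^*))-u^*=0$ by \eqref{eq:dual}. Lines 3 and 2 give
\[
\nabla_bh(p^k,W^k,b^k,z^{k-1})=0,\qquad
\|\nabla_{W_l}h(p^{k+1},W^k,b^k,z^k)\|^2=\|\theta_l^{k+1}\dd W_l^k\|^2\le2\theta_l^{k+1}E_k\to0.
\]
Hence $\nabla_bL_\rho(w^*)=0$ and $\nabla_WL_\rho(w^*)=0$.

\emph{The block $p$.} Line 1 says that $m(p_l^{k+1})\le m(\delta)$ for every $\delta\in P_l$. In the limit,
\begin{equation}
0\le\langle\nabla_{p_l}L_\rho(w^*),\delta-p_l^*\rangle+\frac{\tau_l^*}2\|\delta-p_l^*\|^2\qquad\text{for all }\delta\in P_l.\label{eq:plimit}
\end{equation}
This remains true with any positive $\tau\ge\tau_l^*$ in place of $\tau_l^*$. Completing the square shows that $p_l^*$ is a nearest point of $P_l$ to $p_l^*-\nabla_{p_l}L_\rho(w^*)/\tau$. If $P_l$ is the whole space, the gradient must vanish, which proves (1). For (2), note that $\nabla_pL_\rho=\nabla_ph+\nu(p^*-f(z^*))=\nabla_pG$ at $w^*$. The full sequence $p^k$ is eventually constant because $P$ is finite and $\dd p^k\to0$. With unrestricted intercepts, $\nabla_bh=0$ means $z_l^*=W_l^*p_l^*+b_l^*$. Then $\nabla_pF=0$, so $p_l^*$ is $\tau$-stationary for $F$ too.

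\emph{The block $z$.} Line 4 implies that, for every $z$,
\[
F(p^k,W^k,b^k,z^k,q^{k-1})\le F(p^k,W^k,b^k,z,q^{k-1})+\frac\nu2\|z-z^{k-1}\|^2.
\]
Fix $z$ and take the limit, using the lower semicontinuity of $R$ on the left. Since $p^*=q^*$, we obtain
\begin{equation}
L_\rho(v^*,z^*)\le L_\rho(v^*,z)+\frac\nu2\|z-z^*\|^2\qquad\text{for all }z.\label{eq:zlimit}
\end{equation}
In particular, $\beta_\rho(w^*)$ is finite, because $R$ is proper.

\emph{All blocks together.} Let $w=(v,z)$ be close to $w^*$, with $\beta_\rho(w)<\infty$. Then $\langle\nabla_vL_\rho(w^*),v-v^*\rangle=0$. Indeed, only the $p$-component of this gradient can be nonzero, and only in the quantized case, where closeness forces $p=p^*$. The mean value theorem in $v$ at fixed $z$, the continuity of $\nabla_vL_\rho$ and \eqref{eq:zlimit} now give
\[
L_\rho(v,z)\ge L_\rho(v^*,z)-o(\|w-w^*\|)\ge L_\rho(w^*)-\frac\nu2\|z-z^*\|^2-o(\|w-w^*\|).
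\]
Thus $w^*$ is stationary in the sense of Definition~\ref{def:stat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
At least $k/2$ integers satisfy $k/2<i\le k$. Therefore $k\min_{1\le i\le k}E_i\le2\sum_{i>k/2}E_i$, which tends to zero by Theorem~\ref{thm:objective}.
\end{proof}
\end{document}
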